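# On duality and optimality in Lyapunov type optimization problems with deviating arguments

Claude

*Autonomous unpublished manuscript*

Balder's duality theorem for nonconvex problems of Lyapunov type with finitely many constraints is extended to integrands that depend on the control at several points $t,\theta_1t,\dots,\theta_kt$, under an integrability condition on mixed terms. For nonsingular maps $\theta_j$, Fritz John duality holds in all such problems if and only if no invariant set is strongly ergodic. For commuting maps this is just nonatomicity. For nonsingular automorphisms of a standard measure space, a pointwise minimum principle is necessary for optimality whenever the measure is nonatomic, and its Kuhn-Tucker form is sufficient in all problems if and only if the system is hyperfinite. As an application, the existence of optimal solutions is characterized explicitly for a nonconvex problem with an irrational shift.

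## 1 Introduction

In [3] E.J. Balder, extending results in [2, §4.3], considered the problem

$$(P_L)\quad \inf_{u\in\mathcal U,\,x\in X}\Big\{\int_T f_0(t,u(t))\,d\mu+g_0(x):\ \int_T f_i(t,u(t))\,d\mu+g_i(x)\bowtie 0,\ i=1,\dots,m\Big\}.$$

Here $\bowtie$ means $\le$ for $i\le m'$ and $=$ for $i>m'$. The set $\mathcal U$ is decomposable and the problem is convex in $x$, but no convexity or continuity is asked of the $f_i$. His main result reads as follows; the terms are defined in section 2.

**Theorem 1.1 ([3, Theorem 2.2])** *Consider these conditions on a feasible pair $(\hat u,\hat x)$ and a nonzero $\lambda\in\{0,1\}\times\mathbb R_+^{m'}\times\mathbb R^{m-m'}$: $\hat u(t)$ minimizes $\sum_i\lambda_if_i(t,\cdot)$ for a.e. $t$, $\hat x$ minimizes $\sum_i\lambda_ig_i$, and complementarity holds. With $\lambda_0=1$ they imply optimality. If $\mu$ is nonatomic, every optimal pair satisfies them for some $\lambda$.*

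From this Balder deduced a Kuhn-Tucker theorem and an existence criterion that contains the one of Kaiser [10]. Noncoercive problems were studied further by Ioffe [8], and Sagara [13] treated constraints with values in Banach spaces. In all this work the integrand at $t$ depends on the control only through $u(t)$. Controls can then be cut and pasted along arbitrary measurable sets, so that Lyapunov's theorem applies.

We remove this restriction and allow integrands $f_i(t,u(t),u(\theta_1t),\dots,u(\theta_kt))$. The range of the integral functionals need no longer be convex. For each of three implications we determine exactly which systems $(\mu,\theta_1,\dots,\theta_k)$ make it true in all problems satisfying the integrability condition (2.1).

| Implication | Holds in all problems if and only if | Result |
|---|---|---|
| optimality $\Rightarrow$ global Fritz John conditions | no invariant set is strongly ergodic | Theorem 2.3 |
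| optimality $\Rightarrow$ pointwise Fritz John conditions | $\mu$ is nonatomic | Theorem 3.2 |
| pointwise Kuhn-Tucker conditions $\Rightarrow$ optimality | the system is hyperfinite | Theorem 3.2 |

The first line concerns arbitrary nonsingular maps. The other two concern invertible maps, under assumption (3.1). For $k=0$ the first two conditions coincide, while the third, (2.1) and (3.1) are automatic, so Theorem 1.1 is recovered. Section 4 derives characterizations of optimality and existence. For instance, for irrational $\alpha$ and $0<d<1$ the problem

$$\inf_{u:\mathbb R/\mathbb Z\to\{0,1\}}\Big\{\int_0^1\big(|u(t+\alpha)-u(t)|+a\cos(2\pi t)\,u(t)\big)dt:\ \int_0^1u(t)\,dt=d\Big\}$$

has an optimal solution if and only if $|a|>2|\sin\pi\alpha|$.

The closest earlier work known to us comes from three areas.

- In control theory, Warga and Zhu [17] studied the relaxation of shifted controls. Boccia and Vinter [4] proved a maximum principle in integral form for noncommensurate constant delays. For constant delays on an interval, the necessary condition in Theorem 2.3(ii) is therefore known in substance.
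- In ergodic theory, Abért and Weiss [1] showed that an ergodic measure preserving group action fails to be strongly ergodic exactly when it is weakly equivalent to the union of two copies of itself. This gives convexity of the *closure* of the range, for finitely many control values and integrands independent of $t$. Equality constraints require exact attainment, as in Theorem 2.3(i). An exact result of this kind for a single transformation is Kieffer's coding theorem [11].
- In statistical mechanics, our pointwise principle is the notion of a ground state. Its relation to minimal mean energy on $\mathbb Z^d$ is classical [15]. The converse in Theorem 3.2 uses the isoperimetric description of hyperfiniteness due to Kaimanovich [9], of which we prove the part that we need.

## 2 Duality for problems with deviating arguments

Fix a finite measure space $(T,\mathcal T,\mu)$ and a Suslin space $S$. Let $\mathcal U$ be a *decomposable* set of measurable functions $T\to S$. Thus $\mathcal U$ contains every measurable function with relatively compact range, and it contains each *concatenation* of its elements along a finite measurable partition of $T$.

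Let $\theta_0$ be the identity and let $\theta_1,\dots,\theta_k:T\to T$ be measurable and *nonsingular*, meaning that preimages of null sets are null. Then $\mu(\theta_j^{-1}E)\to0$ as $\mu(E)\to0$, which we use without further comment. We call $(T,\mathcal T,\mu,\theta_1,\dots,\theta_k)$ the *system*.

Let $D\in\mathcal T\otimes\mathcal B(S)$, with sections $D(t)$, and let $f=(f_0,\dots,f_m):T\times S^{k+1}\to\mathbb R^{m+1}$ be product measurable. Write

$$f[u](t):=f(t,u(\theta_0t),\dots,u(\theta_kt)),\qquad I_f(u):=\int_Tf[u]\,d\mu .$$

Let $\mathcal A$ be the set of $u\in\mathcal U$ such that $u(t)\in D(t)$ a.e. and $f[u]$ is integrable. We assume throughout that

$$t\mapsto f(t,u_0(\theta_0t),\dots,u_k(\theta_kt))\ \text{ is integrable for all }u_0,\dots,u_k\in\mathcal A.\tag{2.1}$$

Given $u_1,\dots,u_n\in\mathcal A$, add the norms of the finitely many functions (2.1) that can be formed from them. The sum is an integrable *envelope* $\omega$, with $|f[v]|\le\omega$ for every concatenation $v$ of $u_1,\dots,u_n$. In particular, $\mathcal A$ is closed under concatenation.

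Let $X$ be a convex subset of a vector space. Let $g=(g_0,\dots,g_m):X\to\mathbb R^{m+1}$, with $g_0,\dots,g_{m'}$ convex and the other components affine. Our problem is

$$(P)\quad \inf_{u\in\mathcal A,\,x\in X}\{I_{f_0}(u)+g_0(x):\ I_{f_i}(u)+g_i(x)\bowtie0,\ i=1,\dots,m\}.$$

We suppose that it has a feasible pair, and put

$$\iota:=\inf(P),\qquad R:=I_f(\mathcal A),\qquad \Lambda:=\big(\{0,1\}\times\mathbb R_+^{m'}\times\mathbb R^{m-m'}\big)\setminus\{0\}.$$

**Example 2.1** (a) For $k=0$ condition (2.1) is empty and $(P)$ is $(P_L)$. The value $+\infty$, allowed in [3], is handled by letting $D$ be the set where all $f_i$ are finite and by keeping in $X$ only the points where all $g_i$ are finite. Pointwise minima are then taken over $D(t)$, which corresponds to the convention $0\cdot\infty=\infty$.

(b) Condition (2.1) holds if $f$ is a function of $(t,s_0)$ plus an integrably bounded term. If $\mathcal U=\mathcal L^p_{\mathbb R^d}$, $p<\infty$, and the $\theta_j$ preserve $\mu$, that term may also grow like $\sum_j|s_j|^p$.

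(c) Constant delays on $[0,1)$ are given by $\theta_jt=t-h_j \bmod 1$, with $f$ independent of $s_j$ for $t<h_j$. Other examples are $t\mapsto qt$ on $(0,1)$, where $0<q<1$, and the one-sided shift of a stationary process.

The *window* of $t$ is $W(t):=\{\theta_0t,\dots,\theta_kt\}$. For $A\subset T$ put

$$N(A):=\{t:W(t)\cap A\ne\emptyset\},\qquad \partial A:=N(A)\cap N(T\setminus A).$$

The boundary $\partial$ of a Boolean combination of sets lies in the union of their boundaries. A set $B\in\mathcal T$ is *invariant* if $\mu(\partial B)=0$. The invariant sets form a $\sigma$-algebra $\mathcal J$.

**Definition 2.2** *An invariant set $B$ with $\mu(B)>0$ is* strongly ergodic *(cf. [14]) if $\mu(A_n)\mu(B\setminus A_n)\to0$ for all measurable $A_n\subset B$ with $\mu(\partial A_n)\to0$. The system is* asymptotically nonatomic *if it has no strongly ergodic set.*

For $k=0$ the strongly ergodic sets are the atoms of $\mu$.

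**Theorem 2.3 (Fritz John type duality)** *(i) If the system is asymptotically nonatomic, then $R$ contains the relative interior of its convex hull.*

*(ii) If the system is asymptotically nonatomic and $\iota$ is finite, there is $\lambda\in\Lambda$ with*

$$\inf_{u\in\mathcal A,\,x\in X}\lambda\cdot(I_f(u)+g(x))=\lambda_0\iota .\tag{2.2}$$

*For this $\lambda$, every optimal solution $(\hat u,\hat x)$ of $(P)$ satisfies*

$$\begin{aligned}&\hat u\in\operatorname{argmin}_{u\in\mathcal A}\lambda\cdot I_f(u)&&(u\text{-minimum principle}),\\ &\hat x\in\operatorname{argmin}_{x\in X}\lambda\cdot g(x)&&(x\text{-minimum principle}),\\ &\lambda_i(I_{f_i}(\hat u)+g_i(\hat x))=0,\ \ i=1,\dots,m'&&(\text{complementarity}).\end{aligned}$$

*(iii) If the system is not asymptotically nonatomic, there is a problem $(P)$ with $S=\{0,1\}$, $m=m'=1$ and bounded $f$ which has an optimal solution and for which the conclusions of (i) and (ii) fail.*

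In many cases the hypothesis is no stronger than the one in Theorem 1.1.

**Proposition 2.4** *Suppose that the $\theta_j$ commute, or that they are nonsingular automorphisms generating an amenable group. Then the system is asymptotically nonatomic if and only if $\mu$ is nonatomic. In particular, this holds whenever $k=1$.*

**Remark 2.5** Part (i) cannot be strengthened to convexity of $R$. For an irrational rotation of $\mathbb R/\mathbb Z$, the range of $A\mapsto(\mu(A),\mu(\partial A))$ contains $(0,0)$ and $(1,0)$, but not $(\frac12,0)$. Part (iii) does apply to some nonatomic measures: the two-dimensional torus is strongly ergodic under a pair of generators of $SL_2(\mathbb Z)$ [14].

The rest of this section contains the proofs. We use Lyapunov's theorem in the following form. If an $\mathbb R^n$-valued measure $\nu$ is absolutely continuous with respect to a finite nonatomic measure, then for every measurable $E$ and $a\in[0,1]$ there is a measurable $E'\subset E$ with $\nu(E')=a\nu(E)$.

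**Lemma 2.6** *Let the system be asymptotically nonatomic. Let $\psi:T\to\mathbb R^n$ be integrable, $M$ a power of $2$, and $\varepsilon>0$. Then $T$ has a measurable partition $B_0,\dots,B_{M-1}$ with*

$$\mu(\partial B_l)<\varepsilon,\qquad\Big|\int_{B_l}\psi\,d\mu-\frac1M\int_T\psi\,d\mu\Big|<\varepsilon\qquad\text{for all }l.$$

*In particular, $\mu$ is nonatomic.*

PROOF. Let $K$ be the intersection, over $\delta>0$, of the weak\* closures in $L^\infty(\mu)$ of the sets $\{1_A:\mu(\partial A)<\delta\}$. It is weak\* closed and contains the indicators of invariant sets. It has two further properties.

(a) Every $\varphi\in K$ is $\mathcal J$-measurable. Indeed, $\varphi\mapsto\varphi\circ\theta_j$ is weak\* continuous by the Radon-Nikodym theorem, and $\|1_A\circ\theta_j-1_A\|_1\le\mu(\partial A)$. Hence $\varphi\circ\theta_j=\varphi$ a.e.

(b) If $\varphi,\varphi',\varphi''\in K$, then $\varphi\varphi'+(1-\varphi)\varphi''\in K$. For indicators of three sets with boundaries of measure less than $\delta$, this expression is the indicator of a set with boundary of measure less than $3\delta$. The expression is weak\* continuous in each variable, so we can pass to the closure in one variable at a time.

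We show that the constant $\frac12$ lies in $K$. Split $T$ into a set $T_0\in\mathcal J$ on which $\mu|_{\mathcal J}$ is nonatomic, and at most countably many atoms of $\mu|_{\mathcal J}$. Lyapunov's theorem on $\mathcal J$ gives $\frac121_{T_0}\in K$.

Let $B$ be one of the atoms. As it is not strongly ergodic, there are $A_n\subset B$ with $\mu(\partial A_n)\to0$ and $\mu(A_n)/\mu(B)\to c\in(0,1)$. A weak\* cluster point of $(1_{A_n})$ lies in $K$, and by (a) it equals $c1_B$. The closed set $\{a\in[0,1]:a1_B\in K\}$ contains $0$ and $1$. By (b), together with $a<a'$ it contains the intermediate point $ca+(1-c)a'$. So it is all of $[0,1]$, and $\frac121_B\in K$. Pasting finitely many pieces by (b) and passing to the limit gives $\frac12\in K$.

Now use induction on $M$, the case $M=1$ being trivial. Take a partition for $M$ with tolerance $\varepsilon/2$. Since $\frac12\in K$, there is $A$ with $\mu(\partial A)<\varepsilon/2$ and $|\int_{A\cap B_l}\psi-\frac12\int_{B_l}\psi|<\varepsilon/2$ for all $l$. The sets $B_l\cap A$ and $B_l\setminus A$ form the required partition for $2M$. Finally, the case $M=2$, $\psi=1_E$ shows that no set $E$ is an atom. Q.E.D.

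We pass from approximate to exact attainment by Brouwer's theorem, a device familiar from relaxed control theory [16].

PROOF OF THEOREM 2.3(i). Let $z\in\operatorname{ri}\operatorname{conv}R$. Choose $u_1,\dots,u_n\in\mathcal A$ such that the points $z_p:=I_f(u_p)$ affinely span $\operatorname{aff}R$ and $z$ is a convex combination of them with positive weights. Let $\Delta$ be the unit simplex of $\mathbb R^n$. For small $\eta>0$ there is an affine map $b$ from

$$V:=\{y\in\operatorname{aff}R:|y-z|\le\eta\}$$

into $\Delta$ with $\sum_pb_p(y)z_p=y$.

Let $\omega$ be an envelope for $u_1,\dots,u_n$, and put $\Omega:=\int\omega\,d\mu$. Take $B_0,\dots,B_{M-1}$ from Lemma 2.6 for $\psi=(\omega,f[u_1],\dots,f[u_n])$, with $M$ and $\varepsilon$ to be fixed below. By nonatomicity there is a measurable $\zeta:T\to[0,1)$ whose level sets are null. Put $\xi:=(l+\zeta)/M$ on $B_l$.

For $b\in\Delta$, divide $[0,1)$ into consecutive half-open intervals $J_1,\dots,J_n$ of lengths $b_1,\dots,b_n$. Define $v_b\in\mathcal A$ by $v_b:=u_p$ on $\xi^{-1}(J_p)$. The level sets of $\xi$ are null, so $\mu(v_{b'}\neq v_b)\to0$ as $b'\to b$. Since $|f[v_b]|\le\omega$, the map $b\mapsto I_f(v_b)$ is continuous.

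Fix $b$. Call $l$ *regular* if $[l/M,(l+1)/M)$ lies in a single interval $J_{p(l)}$. Fewer than $n$ indices are not regular; for these put $p(l):=1$. For regular $l$ we have $f[v_b]=f[u_{p(l)}]$ on $B_l\setminus\partial B_l$, and therefore

$$\Big|\int_{B_l}f[v_b]\,d\mu-\frac{z_{p(l)}}M\Big|\le\varepsilon+2\int_{\partial B_l}\omega\,d\mu .$$

For the other $l$ the left side is at most $\varepsilon+2\Omega/M$. Also $|\sum_lz_{p(l)}/M-\sum_pb_pz_p|\le2n\Omega/M$. Hence

$$\Big|I_f(v_b)-\sum_pb_pz_p\Big|\le\frac{4n\Omega}M+M\varepsilon+2\sum_l\int_{\partial B_l}\omega\,d\mu .$$

Choose $M$, and then $\varepsilon$, so that the right side is at most $\eta$. The choice does not depend on $b$. Then $y\mapsto z+y-I_f(v_{b(y)})$ maps $V$ continuously into itself. At a fixed point $y$ we have $I_f(v_{b(y)})=z$. Q.E.D.

PROOF OF THEOREM 2.3(ii). The set

$$G:=\{r\in\mathbb R^{m+1}:\ g_0(x)<r_0\text{ and }g_i(x)\bowtie r_i\ (1\le i\le m)\text{ for some }x\in X\}$$

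is convex, and by the definition of $\iota$,

$$\hat z:=(\iota,0,\dots,0)\notin R+G.\tag{2.3}$$

Put $C:=\operatorname{conv}R+G$. The relative interior of a sum of convex sets is the sum of their relative interiors [12, Corollary 6.6.2]. So part (i) gives $\operatorname{ri}C\subset R+G$, and $\hat z\notin\operatorname{ri}C$. By proper separation [12, Theorem 11.3] there is $\lambda$ with

$$\lambda\cdot r\ge\lambda_0\iota\ \text{ for all }r\in C,\ \text{ with strict inequality for some }r\in C.\tag{2.4}$$

The set $C$ is stable under increasing the coordinates $0,\dots,m'$, so after scaling $\lambda\in\Lambda$. Now (2.4) gives $\ge$ in (2.2), and a minimizing sequence of $(P)$ gives $\le$.

For an optimal pair,

$$\lambda_0\iota\le\lambda\cdot(I_f(\hat u)+g(\hat x))=\lambda_0\iota+\sum_{i=1}^{m'}\lambda_i(I_{f_i}(\hat u)+g_i(\hat x)).$$

The terms of the last sum are nonpositive, so they vanish. Thus $(\hat u,\hat x)$ attains the infimum in (2.2), which gives both minimum principles. Q.E.D.

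PROOF OF THEOREM 2.3(iii). Let $B$ be strongly ergodic, and scale $\mu$ so that $\mu(B)=1$. There is $\kappa>0$ with $\mu(\partial A)\ge\kappa$ whenever $A\subset B$ and $\frac14\le\mu(A)\le\frac12$.

Let $\mathcal F$ be the space of measurable $A\subset B$ with $\mu(A)\le\frac12$, modulo null sets. It is complete for the distance $\mu(A\triangle A')$. The function $c(A):=\mu(\partial A)/\kappa-\mu(A)$ is continuous, and $c\ge-\frac14$ on $\mathcal F$. Ekeland's principle [7] gives $\hat A\in\mathcal F$ with

$$c(\hat A)\le c(A)+\tfrac18\mu(A\triangle\hat A)\quad\text{for all }A\in\mathcal F .$$

Let $D=T\times S$, let $X$ be a point, and put $g_0:=0$, $g_1:=-\frac12$,

$$f_0:=1_B(t)\Big(\frac1\kappa\max_j|s_j-s_0|-s_0+\frac18|s_0-1_{\hat A}(t)|\Big),\qquad f_1:=1_B(t)s_0 .$$

Since $B$ is invariant, a control $u$ has cost $c(A)+\frac18\mu(A\triangle\hat A)$, where $A=B\cap\{u=1\}$. So $1_{\hat A}$ is optimal and $\iota\ge-\frac14$.

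If $\lambda_0=1$, the values of $\lambda\cdot(I_f+g)$ at $u\equiv0$ and $u\equiv1$ have mean $-\frac12+\frac1{16}<\iota$. If $\lambda_0=0$, the value at $u\equiv0$ is $-\lambda_1/2<0$. Thus (2.2) fails for every $\lambda\in\Lambda$. The three conditions in (ii) would imply (2.2), and so would the conclusion of (i), by the preceding proof. Hence these fail too. Q.E.D.

The next proof produces almost invariant sets from Gaussian half-spaces, an idea of Connes and Weiss [6b].

PROOF OF PROPOSITION 2.4. One implication is in Lemma 2.6. For the other, let $\mu$ be nonatomic, let $B$ be invariant with $\mu(B)>0$, and let $0<\varepsilon<1$.

There is a finitely supported probability $w$, on the semigroup or group generated by the $\theta_j$, whose image under each map $\gamma\mapsto\gamma\circ\theta_j$ is within $2\varepsilon$ of $w$ in $\ell^1$. In the commuting case take the law of $\theta_1^{n_1}\cdots\theta_k^{n_k}$, with independent exponents uniform on a long interval of positive integers. In the amenable case take the uniform law on a Følner set.

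Let $\mathcal C$ be a finite measurable partition of $T$, and put $p_t(c):=w\{\gamma:\gamma t\in c\}$ for $c\in\mathcal C$. Then $\|p_t-p_{\theta_jt}\|_1\le2\varepsilon$. The set of pairs $(t,t')$ for which the supports of $p_t$ and $p_{t'}$ meet has $\mu\otimes\mu$-measure at most

$$\sum_{\gamma,\gamma'\in\operatorname{supp}w}\ \sum_{c\in\mathcal C}\mu(\gamma^{-1}c)\,\mu(\gamma'^{-1}c).$$

By nonatomicity we can take the cells so small that this is at most $\mu(B)^2/2$.

Let $(\chi_c)$ be independent standard normal variables. Put $\psi(t):=\sum_c\chi_c\sqrt{p_t(c)}$ and $A:=\{\psi>0\}$. Each $\psi(t)$ is standard normal. The correlation of $\psi(t)$ and $\psi(\theta_jt)$ is at least $\sum_c\min(p_t(c),p_{\theta_jt}(c))\ge1-\varepsilon$. Their signs therefore differ with probability at most $\delta:=\pi^{-1}\arccos(1-\varepsilon)$, and so $\mathbb E\,\mu(\partial A)\le k\delta\mu(T)$.

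If $p_t$ and $p_{t'}$ have disjoint supports, then $\psi(t)$ and $\psi(t')$ are independent. Hence $Y:=\mu(B\cap A)\mu(B\setminus A)$ has mean at least $\mu(B)^2/8$. Since $Y\le\mu(B)^2/4$, we have $Y\ge\mu(B)^2/16$ with probability at least $\frac14$. By Markov's inequality, one such outcome also has $\mu(\partial(A\cap B))\le5k\delta\mu(T)$. Letting $\varepsilon\to0$ shows that $B$ is not strongly ergodic. Q.E.D.

## 3 A pointwise minimum principle

In this section we assume:

$$\begin{gathered}\text{the }\theta_j\text{ are bijections with measurable nonsingular inverses, and some measurable}\\ \tau:T\to\mathbb R\text{ is injective on each orbit of the group }\Gamma\text{ that they generate.}\end{gathered}\tag{3.1}$$

Such a $\tau$ exists if $(T,\mathcal T)$ is a standard Borel space, and also if $k=0$. It makes the sets $\{t:\gamma t=\gamma't\}$, $\gamma,\gamma'\in\Gamma$, measurable.

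Define $\rho_\gamma$ by $\mu(\gamma A)=\int_A\rho_\gamma\,d\mu$. For $t$ outside a $\Gamma$-invariant null set, the formula $\rho_t(\gamma t):=\rho_\gamma(t)$ unambiguously defines positive weights on the orbit $\Gamma t$, and $\rho_t(\gamma y)=\rho_t(y)\rho_\gamma(y)$ for $y\in\Gamma t$. In the measure preserving case all weights equal $1$.

Suppose that $E,E'\in\mathcal T$ and that $\pi:E'\to E$ agrees with an element of $\Gamma$ on each piece of a countable measurable partition of $E'$. Changing variables on each piece gives, for integrable $\psi$,

$$\int_{E'}\psi\,d\mu=\int_E\ \sum_{y\in\pi^{-1}(t)}\rho_t(y)\psi(y)\,\mu(dt).\tag{3.2}$$

Two distinct points are *adjacent* if they lie in a common window. The components of a subset of $T$ are taken with respect to this relation.

**Definition 3.1** *(a) A control $\hat u\in\mathcal A$ satisfies the* cluster minimum principle *for $\lambda$ if the following holds for a.e. $t$. Whenever $F\subset\Gamma t$ is finite, and $\sigma:\Gamma t\to S$ equals $\hat u$ off $F$ and has $\sigma(y)\in D(y)$ on $F$,*

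$$\sum_{y\in N(F)}\rho_t(y)\,\lambda\cdot\big(f[\sigma](y)-f[\hat u](y)\big)\ge0 .\tag{3.3}$$

*(b) The system is* hyperfinite *if for every $\varepsilon>0$ there is $Z\in\mathcal T$ with $\mu(Z)<\varepsilon$ such that all components of $T\setminus Z$ are finite.*

The sum (3.3) is finite. For $k=0$ the principle says that $\hat u(t)$ minimizes $\lambda\cdot f(t,\cdot)$ over $D(t)$ a.e., and every system is hyperfinite.

By [6a], the orbit relation of a nonsingular action of a countable amenable group on a standard measure space is, off a null set, an increasing union of measurable equivalence relations with finite classes. This implies (b): remove the points that have an adjacent point outside their $n$-th class, for large $n$. So every finite family of constant delays is hyperfinite.

**Theorem 3.2 (pointwise Fritz John conditions)** *Assume (3.1).*

*(i) Let the system be hyperfinite. If a feasible pair satisfies the cluster minimum principle, the $x$-minimum principle and complementarity for some $\lambda\in\Lambda$ with $\lambda_0=1$, then it is optimal for $(P)$.*

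*(ii) Let $\mu$ be nonatomic. Then every optimal pair satisfies these three conditions for some $\lambda\in\Lambda$.*

*(iii) If the system is not hyperfinite, the conclusion of (i) fails for some problem with $S=\{0,1\}$ and integrably bounded $f$. If $\mu$ has an atom, the same is true of (ii).*

The proof of (i) does not use the convexity assumptions on $X$ and $g$. We begin with a standard colouring argument.

**Lemma 3.3** *Let $\Psi\subset\Gamma$ be finite. Every set of positive measure has a subset $E$ of positive measure such that the sets $\Psi t$, $t\in E$, are pairwise disjoint.*

PROOF. For a rational interval $Q$, let $T_Q$ consist of the $t$ such that $\tau(t)\in Q$ and $\tau(\gamma t)\notin Q$ for all $\gamma\in\Psi^{-1}\Psi$ with $\gamma t\ne t$. These countably many measurable sets cover $T$, and each has the disjointness property. Q.E.D.

A *variation* of $\hat u\in\mathcal A$ is a triple $(v,E,\Phi)$, with $v\in\mathcal A$, $E\in\mathcal T$ and $\Phi\subset\Gamma$ finite, such that $v=\hat u$ off $\Phi E$ and the sets $N(\Phi t)$, $t\in E$, are pairwise disjoint. For measurable $E'\subset E$, replacing $\hat u$ by $v$ on $\Phi E'$ changes $I_f$ by

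$$\nu(E'):=\int_{N(\Phi E')}(f[v]-f[\hat u])\,d\mu .$$

By disjointness $\nu$ is a vector measure on $E$, and it is absolutely continuous with respect to $\mu$.

**Lemma 3.4** *If $\hat u$ violates the cluster minimum principle for $\lambda$, it has a variation with $\lambda\cdot\nu(E)<0$. Hence the $u$-minimum principle implies the cluster minimum principle.*

PROOF. Let $\Phi=\{\gamma_1,\dots,\gamma_n\}\subset\Gamma$. For $t$ such that the points $\gamma_lt$ are distinct, and $s\in S^n$, let $\sigma_{t,s}$ equal $s_l$ at $\gamma_lt$ and $\hat u$ elsewhere. Let $H(t,s)$ be the sum (3.3) for $F=\Phi t$ and $\sigma=\sigma_{t,s}$. The set

$$\{(t,s):\ \text{the }\gamma_lt\text{ are distinct},\ s_l\in D(\gamma_lt)\text{ for all }l,\ H(t,s)<0\}$$

is product measurable. There are countably many $\Phi$, so for one of them the projection of this set on $T$ is not null. Since $S^n$ is Suslin, the projection is measurable for the completion of $\mu$, and the set has a measurable selection [5, III.22, III.23]. After discarding a null set we obtain $E\in\mathcal T$ with $\mu(E)>0$ and a measurable selection $s:E\to S^n$.

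Shrink $E$, keeping its measure positive, so that:

- the sets $N(\Phi t)$ are pairwise disjoint (Lemma 3.3);
- $s(E)$ lies in a compact set (finite Borel measures on Suslin spaces are Radon);
- $|f[\sigma_{t,s(t)}](y)|$ is bounded for $t\in E$ and $y\in N(\Phi t)$.

Put $v(\gamma_lt):=s_l(t)$ for $t\in E$, and $v:=\hat u$ elsewhere. Decomposability gives $v\in\mathcal U$, and the last property gives $v\in\mathcal A$. By (3.2), $\lambda\cdot\nu(E)=\int_EH(t,s(t))\,\mu(dt)<0$. Q.E.D.

PROOF OF THEOREM 3.2(i). Let $(\hat u,\hat x)$ be the given pair and let $u\in\mathcal A$. Take $Z$ as in Definition 3.1(b), and let $v$ equal $\hat u$ on $Z$ and $u$ elsewhere.

A window meets at most one component of $T\setminus Z$. So the sets $N(F)$, with $F$ a component, partition $N(T\setminus Z)$. Let $\pi$ map $N(F)$ to the point of $F$ where $\tau$ is least. This map is piecewise in $\Gamma$, because for each $\gamma$ the set of $y$ joined to $\gamma y$ within $T\setminus Z$ is measurable. On $N(F)$ we have $f[v]=f[\sigma]$, where $\sigma$ equals $u$ on $F$ and $\hat u$ elsewhere. Off $N(T\setminus Z)$ we have $f[v]=f[\hat u]$. Thus (3.2) and (3.3) give $\lambda\cdot I_f(v)\ge\lambda\cdot I_f(\hat u)$.

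For an envelope $\omega$ of $u$ and $\hat u$ we have $|I_f(v)-I_f(u)|\le2\int_{N(Z)}\omega\,d\mu$, which tends to $0$ with $\mu(Z)$. So $\hat u$ satisfies the $u$-minimum principle. For feasible $(u,x)$ it follows that

$$I_{f_0}(\hat u)+g_0(\hat x)=\lambda\cdot(I_f(\hat u)+g(\hat x))\le\lambda\cdot(I_f(u)+g(x))\le I_{f_0}(u)+g_0(x).\tag{3.4}$$

Q.E.D.

PROOF OF THEOREM 3.2(ii). Let $(\hat u,\hat x)$ be optimal, let $G$ and $\hat z$ be as in (2.3), and put $\hat r:=\hat z-I_f(\hat u)$. Then $\hat r_0=g_0(\hat x)$ and $g_i(\hat x)\bowtie\hat r_i$ for $i\ge1$. Consequently $(1-\varepsilon)\hat r+\varepsilon G\subset G$ for $0<\varepsilon\le1$. Let $\mathcal V$ be the set of vectors $\nu(E)$ arising from variations of $\hat u$; it contains $0$.

We claim that $\hat r$ is not an interior point of $\operatorname{conv}(\mathcal V+G)$. Otherwise it is interior to the convex hull of finitely many points $\nu_p(E_p)+r_p$, where $r_p\in G$ and $\nu_p$ belongs to a variation $(v_p,E_p,\Phi_p)$.

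For $\varepsilon\in(0,1)$ we define sets $E_p^\varepsilon\subset\tilde E_p\subset E_p$ successively. Let $\tilde E_p$ consist of the $t\in E_p$ for which $N(\Phi_pt)$ misses $N(\Phi_qE_q^\varepsilon)$ for all $q<p$. By Lyapunov's theorem choose $E_p^\varepsilon\subset\tilde E_p$ with

$$\mu(E_p^\varepsilon)=\varepsilon\mu(\tilde E_p),\qquad\nu_p(E_p^\varepsilon)=\varepsilon\nu_p(\tilde E_p).$$

Since $\mu(E_q^\varepsilon)\le\varepsilon\mu(T)$, we have $\mu(E_p\setminus\tilde E_p)\to0$, and hence $\nu_p(\tilde E_p)\to\nu_p(E_p)$, as $\varepsilon\to0$. So for small $\varepsilon$ there are convex weights $a_p$ with $\hat r=\sum_pa_p(\nu_p(\tilde E_p)+r_p)$.

Choose $E_p'\subset E_p^\varepsilon$ with $\nu_p(E_p')=a_p\nu_p(E_p^\varepsilon)$. Let $u$ equal $v_p$ on $\Phi_pE_p'$ and $\hat u$ elsewhere. The sets $N(\Phi_pE'_p)$ are disjoint, so $I_f(u)=I_f(\hat u)+\varepsilon\sum_pa_p\nu_p(\tilde E_p)$. Therefore

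$$\hat z=I_f(u)+(1-\varepsilon)\hat r+\varepsilon\sum_pa_pr_p\in R+G .$$

This contradicts (2.3) and proves the claim.

By separation there is $\lambda\neq0$ with $\lambda\cdot(w+r)\ge\lambda\cdot\hat r$ for all $w\in\mathcal V$ and $r\in G$. As before we may take $\lambda\in\Lambda$. Then, for all $w\in\mathcal V$ and $x\in X$,

$$\lambda\cdot w+\lambda\cdot g(x)\ge\lambda\cdot g(\hat x)-\sum_{i=1}^{m'}\lambda_i(I_{f_i}(\hat u)+g_i(\hat x)).$$

Taking $w=0$ and $x=\hat x$ gives complementarity. Taking $w=0$ gives the $x$-minimum principle. Taking $x=\hat x$ gives the cluster minimum principle, by Lemma 3.4. Q.E.D.

PROOF OF THEOREM 3.2(iii). Suppose that Definition 3.1(b) fails for $\varepsilon$, and fix $c>0$ with $c\mu(T)<\varepsilon$. Call a pair $(A,Z)$ of disjoint measurable sets a *packing* if the components of $A$ are finite, every point adjacent to $A$ lies in $A\cup Z$, and $\mu(Z)\le c\mu(A)$. The union of a sequence of packings that increases in both entries is a packing. By exhaustion there is therefore a packing $(A,Z)$ that has no extension with larger $\mu(A)$. The set $Y:=T\setminus(A\cup Z)$ has positive measure, since otherwise $Z\cup Y$ would satisfy Definition 3.1(b).

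For finite $F\subset Y$, let $\beta(F)$ be the set of points of $Y\setminus F$ adjacent to $F$. We claim that for a.e. $t$,

$$\sum_{y\in\beta(F)}\rho_t(y)\ge c\sum_{y\in F}\rho_t(y)\quad\text{for all finite }F\subset Y\cap\Gamma t.\tag{3.5}$$

If not, there are a finite $\Phi\subset\Gamma$ and a set $E$ of positive measure such that $F=\Phi t\subset Y$ violates (3.5) for all $t\in E$. By Lemma 3.3 we may assume that the sets $\Phi t\cup\beta(\Phi t)$ are pairwise disjoint. Then the sets $\Phi t$ are adjacent neither to each other nor to $A$. Add $\Phi E$ to $A$ and $\bigcup_{t\in E}\beta(\Phi t)$ to $Z$. By (3.2) the result is a packing with larger $\mu(A)$, a contradiction.

Now take $m=0$, $g=0$, $D=T\times S$ and

$$f_0(t,s_0,\dots,s_k):=\Big(\sum_{j=0}^k\rho_{\theta_j}(t)\Big)\max\{|s_i-s_j|:\theta_it,\theta_jt\in Y\}-c\,1_Y(t)s_0,$$

with $\max\emptyset:=0$. This integrand is integrably bounded. Let $\hat u\equiv0$, let $\sigma$ be the indicator of a finite subset of $\Gamma t$, and let $F$ be the intersection of that subset with $Y$. Each point of $\beta(F)$ has the form $\theta_jy$, where $W(y)$ also meets $F$, and its weight is $\rho_t(y)\rho_{\theta_j}(y)$. So the sum (3.3), with $\lambda_0=1$, is at least the left side of (3.5) minus the right side. Thus $\hat u$ satisfies the cluster minimum principle. It is not optimal, because $u\equiv1$ has cost $-c\mu(Y)<0$.

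Finally, let $B$ be an atom of $\mu$. Take $m=m'=1$, $f_1=-f_0=1_B(t)s_0$, $g_0=0$ and $g_1=-\mu(B)/2$. Then $\hat u\equiv0$ is optimal. Complementarity forces $\lambda=(1,0)$, and (3.3) fails for a.e. $t\in B$. Q.E.D.

## 4 Characterization of optimality and existence

To exclude $\lambda_0=0$ we use the usual relative interior condition of convex programming.

**Definition 4.1** *Let $C'$ be the convex hull of the set of $(r_1,\dots,r_m)$ for which some $(u,x)\in\mathcal A\times X$ satisfies $I_{f_i}(u)+g_i(x)\bowtie r_i$, $i=1,\dots,m$. Problem $(P)$ is* qualified *if $0\in\operatorname{ri}C'$.*

This is implied by the integrand constraint qualification of [3]. Its analogue under (3.1) says that no $u\in\mathcal A$ satisfies the cluster minimum principle for a $\lambda\in\Lambda$ with $\lambda_0=0$. Indeed, if $0\notin\operatorname{ri}C'$, separation gives such a $\lambda$ with $\sum_{i\ge1}\lambda_ir_i\ge0$ on $C'$. The control of any feasible pair then minimizes $\lambda\cdot I_f$, and Lemma 3.4 applies.

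**Theorem 4.2 (Kuhn-Tucker type duality)** *Let $(P)$ be qualified.*

*(i) Let the system be asymptotically nonatomic. If $\iota$ is finite, then (2.2) holds for some $\lambda\in\Lambda$ with $\lambda_0=1$. A feasible pair is optimal if and only if it satisfies the $u$- and $x$-minimum principles and complementarity for some $\lambda\in\Lambda$ with $\lambda_0=1$.*

*(ii) Assume (3.1), and let $\mu$ be nonatomic and the system hyperfinite. Then the system is asymptotically nonatomic, and in (i) the $u$-minimum principle may be replaced by the cluster minimum principle.*

PROOF. (i) The set $C'$ is the projection of $C$ on the last $m$ coordinates. If $\lambda_0=0$ in (2.4), then a linear function is nonnegative on $C'$ without vanishing identically there. This contradicts $0\in\operatorname{ri}C'$. So Theorem 2.3(ii) holds with $\lambda_0=1$. Sufficiency is (3.4).

(ii) Let $B$ be invariant with $\mu(B)>0$, and take $Z$ as in Definition 3.1(b). For $y\notin Z$, let $\pi(y)$ be the point of its component where $\tau$ is least. The measure $E\mapsto\mu(B\cap\pi^{-1}E)$ is absolutely continuous with respect to $\mu$, hence nonatomic. So some set $A=B\cap\pi^{-1}E$ has measure $\mu(B\setminus Z)/2$. Since $\partial A\subset\partial B\cup N(Z)$, letting $\mu(Z)\to0$ shows that $B$ is not strongly ergodic. The remaining assertion follows from (i), Lemma 3.4 and Theorem 3.2(i). Q.E.D.

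**Corollary 4.3** *Under the hypotheses of Theorem 4.2(ii), a qualified problem $(P)$ has an optimal solution if and only if some feasible pair satisfies the cluster minimum principle, the $x$-minimum principle and complementarity for some $\lambda\in\Lambda$ with $\lambda_0=1$.*

We close with an explicit criterion in the spirit of [10]. Here nonexistence is caused by the deviating argument, since there are only two control values.

**Example 4.4** Let $T=\mathbb R/\mathbb Z$ with Lebesgue measure, and let $\theta_1t=t+\alpha$ with $\alpha$ irrational. Let $\phi$ be integrable with mean zero, and let $0<d<1$. Consider

$$\inf_{u:T\to\{0,1\}}\Big\{\int_T\big(|u(t+\alpha)-u(t)|+\phi(t)u(t)\big)dt:\ \int_Tu(t)\,dt=d\Big\}.$$

*An optimal solution exists if and only if, for some $n\ge1$,*

$$\Big|\sum_{j=0}^{n-1}\phi(t+j\alpha)\Big|\ge2\quad\text{on a set of positive measure.}\tag{4.1}$$

*Necessity.* The system is hyperfinite (take for $Z$ a short interval), and the problem is qualified because $C'=[-d,1-d]$. Let $1_A$ and $(1,\lambda_1)$ be given by Corollary 4.3. By ergodicity, almost every orbit consists of finite components of $A$ alternating with finite components of $T\setminus A$. Switching the control on one component removes two jumps. So (3.3) gives

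$$\sum_{y\in F}(\phi(y)+\lambda_1)\le-2,\qquad\sum_{y\in F'}(\phi(y)+\lambda_1)\ge2$$

for components $F$ of $A$ and $F'$ of $T\setminus A$. The first inequality yields (4.1) if $\lambda_1\ge0$, and the second does so if $\lambda_1\le0$.

*Sufficiency.* We start with a standard lattice argument. For real $\ell$, the function $c_\ell(A):=\mu(\partial A)+\int_A(\phi+\ell)\,dt$ is continuous on the measure algebra and satisfies

$$c_\ell(A\cup A')+c_\ell(A\cap A')\le c_\ell(A)+c_\ell(A').$$

If $c_\ell(A_n)$ is within $2^{-n}$ of the infimum, then $c_\ell(\bigcup_{n\ge p}A_n)$ is within $2^{1-p}$ of it. So $\limsup A_n$ is a minimizer. If $A$ and $A'$ are minimizers for $\ell<\ell'$, then

$$c_\ell(A\cup A')+c_{\ell'}(A\cap A')\le c_\ell(A)+c_{\ell'}(A')-(\ell'-\ell)\mu(A'\setminus A),$$

so $A'\subset A$ a.e. The measures of the minimizers tend to $1$ as $\ell\to-\infty$ and to $0$ as $\ell\to+\infty$. Take monotone limits at the value $\ell$ where these measures cross $d$. This gives minimizers $A^-\subset A^+$ of $c_\ell$ with $\mu(A^-)\le d\le\mu(A^+)$.

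We can arrange that $\mu(A^+\setminus A^-)<1$. Otherwise $\emptyset$ and $T$ are both minimizers, so $\ell=0$ and the minimum is $0$. By (4.1) and Lemma 3.3 there is a set $E$ of positive measure such that $E,E+\alpha,\dots,E+n\alpha$ are disjoint and the sum in (4.1) is either at most $-2$ throughout $E$ or at least $2$ throughout $E$. Let $A:=\bigcup_{j<n}(E+j\alpha)$ in the first case, and let $A$ be the complement of this union in the second. Then $c_0(A)\le0$ and $0<\mu(A)<1$. So $A$ is a minimizer, and we replace $(A^-,A^+)$ by $(\emptyset,A)$ or $(A,T)$, according as $d\le\mu(A)$ or not.

By ergodicity the components of $A^+\setminus A^-$ are now finite, apart from a null set. Each window meets at most one of them. Hence, for every measurable union $Y$ of components,

$$c_\ell(A^-\cup Y)+c_\ell(A^+\setminus Y)=c_\ell(A^-)+c_\ell(A^+),$$

and so $A^-\cup Y$ is a minimizer. Let $Y$ be the union of the components whose first point lies in $[0,r)$. Its measure is continuous in $r\in[0,1]$, so $\mu(A^-\cup Y)=d$ for some $r$. The indicator of this set is optimal by (3.4).

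For $\phi(t)=a\cos2\pi t$, the sum in (4.1) equals

$$a\,\frac{\sin n\pi\alpha}{\sin\pi\alpha}\,\cos\big(2\pi t+(n-1)\pi\alpha\big).$$

The supremum of $|\sin n\pi\alpha|$ over $n$ is $1$ and is not attained. Therefore an optimal solution exists if and only if $|a|>2|\sin\pi\alpha|$.
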